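# The Cost of Data Valuation for Weighted $k$-Nearest Neighbors Is the Approximation Degree of the Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Data valuation scores each training point by its Banzhaf or Shapley value. For weighted $k$-nearest neighbor ($k$NN) classifiers, its cost depends sharply on how the vote is scored. Hard-label values are #P-hard, while soft-label values can be computed to $b$ bits in polynomial time. We determine the cost of every utility between these two.

Let the utility be any non-decreasing function of the vote share of the correct class, and let $D$ be the degree of the polynomials needed to approximate it locally. We give a dynamic program that computes the values of all $n$ points in time $nD\cdot\mathrm{poly}(k,b,\log D)$. Our main result is a converse: *every* utility of high degree $D$ can be used to decide satisfiability of formulas with about $\log_2 D$ variables. Under a non-uniform Strong Exponential Time Hypothesis, the cost of valuation for any family of utilities is therefore $D^{1\pm o(1)}$, up to polynomial factors in the input size and precision. This identifies all utilities with polynomial-time valuation and gives optimal exponents for hybrids of hard and soft labels.

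## 1 Introduction

Data valuation asks how much each training point contributes to a model. The standard answers treat the points as players of a cooperative game and use the Shapley value [8, 16] or the Banzhaf value [3, 19]. Both average over exponentially many subsets. Nearest-neighbor models are central to the subject because for them this average can often be computed without sampling [11].

For weighted $k$NN, the known results concern individual utilities. Zhang, Oettershagen, Wang and Gionis [22] study the *hard label*, which records whether the correct class wins the vote. They prove that its Banzhaf values are #P-hard and give a pseudo-polynomial dynamic program (DP). The *soft label* records the vote share of the correct class. Lyu and Peng [13] compute its Shapley values in time polynomial in the number of bits of precision.

The two utilities serve different purposes. In the experiments of [22], soft labels are better at detecting label noise and hard labels are better at finding decisive points. That paper therefore proposes hybrids as a research direction. Which hybrids can be valued efficiently, and what does it cost to move from the soft label toward the hard one?

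We show that a single quantity, the approximation degree of the utility, answers both questions. The difficulty is the lower bound. Earlier reductions read the answer to a counting problem off a known jump or kink. A utility of high degree need not have one: it may be a gentle curve with a tiny, rapid ripple. Our reduction instead uses training points as a frequency filter that passes only a frequency encoding a satisfying assignment. The normalization of the vote makes the utility scale-invariant, and this forces it to respond to that frequency wherever it lies.

Our contributions are the following.

- We give a DP for all Banzhaf or Shapley values whose time is near-linear in $n$ and in the degree, and polynomial in the bit length of the weights (Theorem 5).
- We reduce satisfiability to valuation for every utility of high degree, with no loss in the exponent (Theorem 12).
- We conclude that the degree characterizes the running time for every family of utilities (Theorem 1).
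- We show that a vote sharpened by an exponent $\beta$ costs $\beta^{1\pm o(1)}$. The cheapest utility that equals the hard label outside a margin $\alpha$ costs $\alpha^{-1\pm o(1)}$ (Section 6).

The results concern two classes and high precision. The hard instances have $k$ polynomial in $b+\log D$, so they do not conflict with enumeration for constant $k$ or with sampling at low precision. We have not optimized polynomial factors.

Section 2 states the main theorem, and Sections 3 and 4 give the algorithm and the reduction. Related work and applications follow in Sections 5 and 6. Proofs not given in the text are in Appendix A.

## 2 Preliminaries

### 2.1 Banzhaf and Shapley values

For a game $v:2^{[n]}\to\mathbb R$, the value of player $i$ is
$$\mathrm{val}_i(v)=\sum_{S\subseteq[n]\setminus\{i\}}\pi_n(|S|)\,[v(S\cup\{i\})-v(S)].$$
The Banzhaf value has $\pi_n(s)=2^{1-n}$, and the Shapley value has $\pi_n(s)=\frac1n\binom{n-1}{s}^{-1}$. Both equal the mean of $p^s(1-p)^{n-1-s}$, with $p=1/2$ and with $p$ uniform on $[0,1]$, respectively. We set $\pi_n(n)=0$.

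### 2.2 Utilities for the $k$NN classifier

The training points $z_1,\dots,z_n$ are sorted by distance to a test point. They have binary labels and positive integer weights $w_1\ge\dots\ge w_n$. The *neighbor set* of $S\subseteq[n]$ consists of its first $\min(k,|S|)$ elements. Let $A(S)$ and $B(S)$ be the total weights of the correct and the wrong class in the neighbor set.

A *utility* is any non-decreasing function $g:[0,1]\to[0,1]$. It defines the game
$$v(S)=g\!\left(\frac{A(S)}{A(S)+B(S)}\right),\qquad v(\emptyset)=0 .$$
The hard label is $g(p)=\mathbb 1\{p>1/2\}$ and the soft label is $g(p)=p$. Another choice of $v(\emptyset)$ only shifts all values by a known constant.

The problem $\mathrm{Val}(g)$ receives $k$, a precision $b$, and $n$ points with weights at most $2^b$. It asks for all $n$ values within $2^{-b}$. Every result below holds for the Banzhaf version and for the Shapley version.

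Write $\varphi(t)=g(t/(1+t))$, so that $v=\varphi(A/B)$ when both classes are present.

**Definition.** The *degree* $D_g(b)$ is the least integer $D\ge1$ such that, for every $s\in[2^{-b},2^b]$, some polynomial of degree at most $D$ is within $2^{-b}$ of $\varphi$ on $[s,2s]$. If there is no such $D$, then $D_g(b)=\infty$.

### 2.3 The complexity of computing the values

A utility need not be computable, so we allow algorithms an advice string whose length counts toward the running time. For $\mathrm{Val}(g)$ the advice may depend on $g$, $n$ and $b$. We use the corresponding form of the Strong Exponential Time Hypothesis [10].

**Hypothesis (non-uniform SETH).** For every $\eta>0$ there is a $K$ such that no randomized algorithm, with advice depending only on $m$, decides $K$-SAT on $m$ variables in time $2^{(1-\eta)m}$ for infinitely many $m$.

**Theorem 1 (Characterization).** *Assume non-uniform SETH. For any family $\mathcal G$ of utilities and any function $\tau:\mathcal G\to[1,\infty)$, the following are equivalent.*

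1. *For every $\eta>0$, some algorithm with advice solves $\mathrm{Val}(g)$ in time $\tau(g)^{1+\eta}\,\mathrm{poly}(n,b)$ for all $g\in\mathcal G$.*
2. *For every $\eta>0$, we have $D_g(b)\le\tau(g)^{1+\eta}\,\mathrm{poly}(b)$ for all $g\in\mathcal G$ and all $b\geq1$.*

*The polynomials may depend on $\eta$ but not on $g$. The implication from 2 to 1 is unconditional.*

## 3 Computing the values in time linear in the degree

By increasing $b$, we may assume that it exceeds $\log_2 n$ and a large constant. Fix an integer $D\ge D_g(3b)$, and put
$$\varepsilon=2^{-3b},\qquad r=3b,\qquad \Delta=\frac1{30rD},\qquad W=120krD .$$
We replace $v$ by a uniformly close game $\tilde v$ whose values a DP can compute.

### 3.1 Interpolating the utility

Let $\lambda_j$, for $-r<j\le r$, be the Lagrange basis polynomials for the nodes $-r+1,\dots,r$.

**Lemma 2.** *Let $t_0\in[2^{-2b-1},2^{2b+1}]$ and $0<\delta\le\Delta$. Let $t(u)$ be one of $t_0(1+\delta u)^{\pm1}$ and $t_0\exp(\pm\delta u)$. For $u\in[0,1]$,*
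$$\sum_j|\lambda_j(u)|\le4r,\qquad \Big|\varphi(t(u))-\sum_j\lambda_j(u)\varphi(t(j))\Big|=O(r\varepsilon).$$
*Moreover, $|\varphi(t)-\varphi(t_0)|=O(\varepsilon)$ whenever $|t/t_0-1|\le\varepsilon/D$.*

Let $T$ be a neighbor set containing both classes. The *scale* of its correct-class part is the least integer $a\ge0$ such that all weights in that part are at most $2^a$. Split these weights as
$$w_iW/2^a=m_i+f_i,\qquad m_i\in\mathbb Z,\quad 0\le f_i<1,$$
and let $M=\sum m_i$ and $F=\sum f_i$. Then $A=2^a(M+F)/W$, with $0\le F<k$ and $W/4\le M\le kW$.

Let $\mathbf u(T)$ be the vector, indexed by the integers in $[W/8,2kW]$, with entry $\lambda_j(F/k)$ at position $M+jk$ and zeros elsewhere. Define the scale $a'$ and the vector $\mathbf u'(T)$ of the wrong-class part in the same way.

These vectors interpolate on an arithmetic grid, which suits the addition of weights. Division suits a geometric grid, so we interpolate once more. For each index $x$, write $\ln x=\Delta(i_x+u_x)$ with $i_x\in\mathbb Z$ and $u_x\in[0,1]$. Let $\mathsf L$ be the matrix whose row $x$ has entry $\lambda_j(u_x)$ in column $i_x+j$ and zeros elsewhere. Put
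$$\mathsf H_c[i,i']=\varphi\big(2^c\exp(\Delta(i-i'))\big),\qquad 
\tilde v(T)=\mathbf u(T)^{\top}\mathsf L\,\mathsf H_{a-a'}\mathsf L^{\top}\mathbf u'(T). \tag{1}$$
The matrix $\mathsf L$ has at most $2r$ nonzero entries per row, and $\mathsf H_c$ is Toeplitz of order $O(rD\log 2k)$.

We compute $i_x+u_x$ within $\varepsilon$, the arguments of $\varphi$ to relative error $\varepsilon/D$, and all matrix entries to multiples of $\varepsilon$. If $T$ contains one class only, $\tilde v(T)$ is $g(0)$ or $g(1)$, rounded likewise. Every coalition receives the utility of its neighbor set, and $\tilde v(\emptyset)=0$.

**Lemma 3.** *For every $S$, we have $|\tilde v(S)-v(S)|\le2^{-b-2}$.*

### 3.2 A DP over rounded weights and remainders

Attach a variable $t_i$ to each point, and write $t^T=\prod_{i\in T}t_i$. We show how to evaluate
$$E_{\ell,s}(t)=\sum_{T\subseteq[\ell],\ |T|=s}\tilde v(T)\,t^T\qquad(\ell\le n,\ s\le k).$$

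Fix a scale $a\le b$. Call a point *eligible* if it has the correct label and weight at most $2^a$. For $0\le p<2r$, let $Y_\ell(s,M,p)$ be the sum of $F^p\,t^T$ over the $s$-subsets $T\subseteq[\ell]$ of eligible points with rounded total $M$. The only nonzero initial entry is $Y_0(0,0,0)=1$. An ineligible point leaves the table unchanged, and an eligible point gives
$$Y_\ell(s,M,p)=Y_{\ell-1}(s,M,p)+t_\ell\sum_{p'\le p}\binom p{p'}f_\ell^{\,p-p'}\,Y_{\ell-1}(s-1,M-m_\ell,p').$$
We run the same recurrence, with the same $m_i$ and $f_i$, on the eligible points of weight at most $2^{a-1}$. Subtracting that table leaves the sets of scale exactly $a$.

Each $\lambda_j(F/k)$ is a polynomial in $F$ of degree less than $2r$. A sparse linear map therefore turns the table into
$$\mathbf U_{\ell,a,s}=\sum_T\mathbf u(T)\,t^T,$$
where $T$ ranges over the correct-class $s$-subsets of $[\ell]$ of scale $a$. We obtain $\mathbf U'_{\ell,a',s}$ for the wrong class in the same way. By (1), the sets containing both classes contribute
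$$\sum_{a,a'}\ \sum_{0<s'<s}\mathbf U_{\ell,a,s'}^{\top}\,\mathsf L\,\mathsf H_{a-a'}\mathsf L^{\top}\,\mathbf U'_{\ell,a',s-s'}$$
to $E_{\ell,s}$. The single-class sets contribute multiples of two elementary symmetric polynomials, which have their usual recurrence.

### 3.3 Computing all values by aggregation

For a neighbor set $T$, let $\ell(T)=\max T$ if $|T|=k$, and $\ell(T)=n$ otherwise.

**Lemma 4.** *With $T$ ranging over the sets of size $1,\dots,k$,*
$$\mathrm{val}_i(\tilde v)=\sum_{T\ni i}\big[\pi_{\ell(T)}(|T|-1)+\pi_{\ell(T)}(|T|)\big]\tilde v(T)-\sum_{T:\ \ell(T)\ge i}\pi_{\ell(T)}(|T|)\,\tilde v(T).$$

The sets of size $k$ with $\ell(T)=\ell$ are collected by $E_{\ell,k}-E_{\ell-1,k}$. The sets of size $s<k$ are collected by $E_{n,s}$. So the second sum in Lemma 4 is a suffix sum of numbers computed at $t=\mathbf 1$. The first sum is the partial derivative in $t_i$, at $t=\mathbf1$, of one fixed linear combination of the $E_{\ell,s}$. A single backward pass of differentiation [4] gives it for all $i$.

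**Theorem 5 (Algorithm).** *Given $D\ge D_g(3b)$, the problem $\mathrm{Val}(g)$ can be solved deterministically in time $nD\cdot\mathrm{poly}(k,b,\log D)$. The algorithm uses $D\cdot\mathrm{poly}(k,b)$ evaluations of $g$, each to $3b$ bits, at points that depend only on $k$, $b$ and $D$.*

## 4 Hardness for every utility of high degree

Fix a clause width $K$. Write $e(t)=\exp(2\pi\mathrm i t)$ and $\hat\mu(\xi)=\int e(-\xi x)\,d\mu(x)$. A point of weight $w$ that is present with probability $1/2$ multiplies the Fourier transform of its class total by a factor of modulus $|\cos\pi\xi w|$. We choose the weights so that the product of these factors evaluates a formula at $\xi$.

### 4.1 Formulas as congruences

For a list of residue classes $c\bmod q$, with repetitions allowed, let $\sigma(j)$ be the number of listed classes that contain the integer $j$. Put $\sigma_0=2m^2$.

**Lemma 6.** *For all large $m$ there is an integer $N=2^{m+O(m/\log m)}$ and a randomized polynomial-time map from $K$-CNF formulas on $m$ variables to such lists. The moduli are divisors $q\ge2$ of $N$, and their sum is $m^{O(K)}$.*

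- *If the formula is unsatisfiable, then $\min\sigma>\sigma_0$.*
- *If it is satisfiable, then $\min\sigma\le\sigma_0$, and with probability at least $1/2$ the minimizer is unique modulo $N$.*

Let $P$ be the least power of two that exceeds $b$, $\sigma_0$, the bound on the sum of the moduli, and a large absolute constant. Put
$$R=P^2,\qquad Z=P^3N,\qquad h=\frac1{P^5N},\qquad \Omega=P^{40}N .$$
The constants hidden in $2^{O(P)}$ below are absolute.

### 4.2 A large Fourier coefficient

Let $J=R+2$. Let $\chi$ be the convolution of the indicator of $[5/8,11/4]$ with $J$ copies of the uniform density on $[-\frac1{8J},\frac1{8J}]$. Then $0\le\chi\le1$, the support of $\chi$ lies in $[1/2,3]$, and $\chi=1$ on $[3/4,5/2]$. Also,
$$|\chi^{(j)}|\le(8J)^j\quad(j<J),\qquad |\hat\chi(u)|\le3\min\{1,(2J/|u|)^J\}. \tag{2}$$

**Lemma 7.** *If $D_g(b)>20\Omega$, there are $s\in[2^{-b},2^b]$ and reals $\zeta_1,\zeta_2$ with $\Omega/12\le|\zeta_i|\le2^{O(P)}$ such that*
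$$I=\iint\varphi(sx/y)\,\chi(x)\chi(y)\,e(\zeta_1x+\zeta_2y)\,dx\,dy\quad\text{satisfies}\quad|I|\ge2^{-O(P)}.$$

This is the only step of the reduction that uses the degree.

### 4.3 Training points as a frequency filter

**Lemma 8.** *From the list one can compute, to any polynomial number of bits, a multiset $\mathcal W$ of at most $P$ weights in $(0,1]$ and a number $\Gamma$ with the following properties. First, $\Gamma2^{-\sigma(j)}\ge(5P)^{-P}$ for all integers $j$. Second, if $j$ is an integer with $|j-Z|\le2N$ and $|\xi-j|\le P^{-3}$, then*
$$0.99\,\Gamma2^{-\sigma(j)}\le\prod_{w\in\mathcal W}|\cos\pi\xi w|\le1.01\,\Gamma2^{-\sigma(j)},$$
*and every factor is at least $1/(6P)$.*

Lemma 8 controls only frequencies close to an integer near $Z$, so we suppress the others. Let $L$ be a power of two with $P^{16}\le L\le2^{O(P)}$. Let $\mu_L$ be the law of the sum of the following independent variables:

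- for each $w\in\mathcal W$, $R$ variables uniform on $\{0,w\}$;
- $P^4$ variables uniform on $[0,h]$;
- $P^4$ variables uniform on $\{0,1,\dots,L-1\}$.

A *center* is a number $z=Z+iN/P^2$ with $i\in\{0,\dots,P^2\}$. With $\delta_x$ denoting the unit mass at $x$, define the complex measure
$$\nu_{L,z}=\mu_L*\Big(\tfrac12\delta_0+\tfrac12e(hz)\,\delta_h\Big)^{*P^{14}} .$$
It has a density supported in $[0,2P^4L]$. It is a combination of $P^{14}+1$ translates of $\mu_L$, and the moduli of the coefficients sum to one.

Put $\gamma=\Gamma2^{-\min\sigma}$ and $\omega(\xi)=\min\{1,(h\xi)^{-2}\}$. Call the list *isolated* if $\sigma$ has a unique integer minimizer $\xi_*$ in $[Z,Z+N)$. In that case, let $z_*$ be a center nearest to $\xi_*$.

**Lemma 9.** *For every center $z$ and every real $\xi$, we have $|\hat\nu_{L,z}(\xi)|\le(1.01\gamma)^R\omega(\xi)$. If the list is isolated, then*
$$|\hat\nu_{L,z_*}(\xi_*)|\ge(0.98\gamma)^R,\qquad|\hat\nu_{L,z_*}(\xi)|\le(0.51\gamma)^R\omega(\xi)\ \text{ for }|\xi-\xi_*|\ge\tfrac1{2L}.$$

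An isolated list thus leaves one dominant frequency. A few translates of the filter reproduce that frequency under a prescribed window.

**Lemma 10.** *Let the list be isolated and let $P^{19}L\le\Lambda\le4P^{19}L$. There are complex numbers $p_j$, for $1\le j\le12P^{19}$, with $\sum_j|p_j|\le2^{O(P)}(0.98\gamma)^{-R}$ and*
$$\int\Big|\sum_jp_j\,\nu_{L,z_*}(x-jL)-\chi(x/\Lambda)\,e(\xi_*x)\Big|\,dx\le2^{O(P)-R/2}.$$

### 4.4 Deciding satisfiability from the values

**Lemma 11.** *Let $X\sim\mu_{L_1}$ and $Y\sim\mu_{L_2}$ be independent. Let $|\log\theta|=O(P)$ and $1\le x_0,y_0\le2^{O(P)}$. Then*
$$\mathbb E\,\varphi\!\left(\theta\,\frac{x_0+X}{y_0+Y}\right)$$
*can be computed within $2^{-2P^4}$ in time $\mathrm{poly}(P)$, using calls to $\mathrm{Val}(g)$ whose size and precision are $\mathrm{poly}(P)$.*

Suppose that $D_g(b)>20\Omega$, and take $s,\zeta_1,\zeta_2$ from Lemma 7. Let $\theta=s|\zeta_2/\zeta_1|$, and let $L_i$ be the power of two with
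$$2P^{19}L_i\le|\zeta_i|/Z<4P^{19}L_i .$$
Then $P^{16}\le L_i\le2^{O(P)}$. The advice consists of $L_1$, $L_2$, the signs of $\zeta_1$ and $\zeta_2$, and $\mathrm{poly}(P)$ bits of $\theta$. It does not depend on the formula.

Let $\nu^i_z$ be $\nu_{L_i,z}$ if $\zeta_i>0$, and its complex conjugate otherwise. For every center $z$ and all $1\le j,j'\le12P^{19}$, the reduction computes
$$Q(z,j,j')=\iint\varphi\!\left(\theta\,\frac{jL_1+x}{j'L_2+y}\right)d\nu^1_z(x)\,d\nu^2_z(y)$$
within $2^{-P^4}$, by applying Lemma 11 to each pair of translates. Put $\gamma_0=\Gamma2^{-\sigma_0}$. The reduction accepts if some computed $|Q|$ exceeds $(0.75\gamma_0)^{2R}$.

*Unsatisfiable formulas.* Here $\gamma\le\gamma_0/2$. Lemma 9, Fourier inversion and the bound on the support give $\|\nu_z^i\|_1\le2^{O(P)}(0.505\gamma_0)^R$. Since $R=P^2$, every $|Q|$ is at most $(0.6\gamma_0)^{2R}$.

*Satisfiable formulas with an isolated list.* Here $\gamma\ge\gamma_0$. Put $\Lambda_i=|\zeta_i|/\xi_*$. Since $Z\le\xi_*\le2Z$, Lemma 10 applies to $(L_i,\Lambda_i)$. Conjugating where $\zeta_i<0$, we obtain coefficients $p_j$ and $p'_{j'}$ such that $\sum p_jp'_{j'}Q(z_*,j,j')$ is within $2^{O(P)-R/2}$ of
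$$\iint\varphi(\theta x/y)\,\chi\Big(\frac x{\Lambda_1}\Big)\chi\Big(\frac y{\Lambda_2}\Big)\,e\Big(\frac{\zeta_1x}{\Lambda_1}+\frac{\zeta_2y}{\Lambda_2}\Big)\,dx\,dy=\Lambda_1\Lambda_2\,I. \tag{3}$$
The equality holds because $\theta\Lambda_1/\Lambda_2=s$. The unknown frequency $\xi_*$ rescales both class totals equally, so it cancels in their ratio. By Lemma 7, the modulus of (3) is at least $2^{-O(P)}$. Hence some $|Q|$ is at least $2^{-O(P)}(0.98\gamma_0)^{2R}\ge(0.9\gamma_0)^{2R}$.

Since $\gamma_0\ge(10P)^{-P}$, an error of $2^{-P^4}$ cannot confuse the two cases. Repeating the random choice in Lemma 6 raises the success probability. Finally, $P\le m^{O(K)}b$, so $20\Omega\le b^{40}2^{m+O_K(m/\log m)}$. We have proved the following.

**Theorem 12 (Reduction).** *For every $K$ there are a constant $c_K$ and a randomized oracle algorithm with the following property. Let $g$ be any utility, let $m\ge c_K$, and suppose that*
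$$D_g(b)>b^{40}\,2^{\,m+c_Km/\log m}.$$
*Given an oracle for $\mathrm{Val}(g)$ and advice depending only on $(g,b,m)$, the algorithm decides $K$-SAT on $m$ variables in time $\mathrm{poly}(m,b)$. Its queries have size and precision $\mathrm{poly}(m,b)$.*

## 5 Related work

**Data valuation for $k$NN.** Jia et al. [11] treat unweighted Shapley values. Wang, Mittal and Jia [20] and Zhang et al. [22] give pseudo-polynomial DPs for the weighted hard label. The closest work is that of Lyu and Peng [13]. They make the hard-label DP linear in $n$, handle the soft label and the squared loss through a Laplace integral, and prove #P-hardness for the absolute loss. They also store power sums in a table indexed by total weight, as we do for the remainders. The grouping by neighbor sets in Lemma 4 is common to these works.

**Complexity and approximation.** Abboud et al. [1] show under SETH that the pseudo-polynomial dependence of Subset Sum on its target is essentially optimal. That result bears on the hard label, which has a known jump. Alman et al. [2] relate fast multiplication by kernel matrices to polynomial approximation of the kernel, a result of the same kind as ours for a different problem. Kawamura et al. [12] relate Gevrey smoothness to the complexity of numerical operators on classes of functions. Theorem 12 applies to each individual utility.

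**Techniques.** Encoding formulas by residues goes back to Stockmeyer and Meyer [17], and encoding them at roots of unity to Plaisted [15]. We use the isolation lemma of [14], a standard cutoff construction [9], and approximation by translates in the manner of Strang and Fix [18]. The sparse–Toeplitz–sparse form in (1) is familiar from fast transforms [7] and kernel interpolation [21]. To our knowledge, the filter of Section 4.3 and its use with scale invariance in (3) are new.

## 6 Applications

### 6.1 Hybrids of hard and soft labels

A natural hybrid sharpens the vote by an exponent $\beta\ge1$:
$$g_\beta(p)=\frac{p^\beta}{p^\beta+(1-p)^\beta}.$$
It is the soft label at $\beta=1$. Away from ties, it tends to the hard label as $\beta\to\infty$.

**Corollary 13.** *$\mathrm{Val}(g_\beta)$ can be solved in time $n\beta\cdot\mathrm{poly}(k,b,\log n,\log\beta)$. Under non-uniform SETH, no algorithm takes time $\beta^{1-\eta}\mathrm{poly}(n,b)$ for a fixed $\eta>0$.*

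One may instead insist that clear votes are scored exactly as under the hard label. For $0<\alpha\le1/20$, say that $g$ has *margin* $\alpha$ if $g(1/2-\alpha)=0$ and $g(1/2+\alpha)=1$.

**Corollary 14.** *For each $\alpha$, some utility of margin $\alpha$ can be valued with advice in time $(n/\alpha)\cdot\mathrm{poly}(k,b,\log(n/\alpha))$. Under non-uniform SETH, no choice of utilities with margins $\alpha\to0$ allows time $\alpha^{-1+\eta}\mathrm{poly}(n,b)$ for a fixed $\eta>0$.*

### 6.2 Utilities with polynomial-time valuation

**Corollary 15.** *Under non-uniform SETH, a fixed utility $g$ has a polynomial-time algorithm with advice if and only if $D_g(b)\le\mathrm{poly}(b)$. Every such $g$ is infinitely differentiable on $(0,1)$, but it need not be analytic.*

In particular, smoothing the hard label to any finite order, for example by a spline, does not make it tractable.

## 7 Conclusion

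For two-class weighted $k$NN, the cost of high-precision valuation is determined by the approximation degree of the utility. It is the same for Banzhaf and Shapley values. A DP attains it, and under non-uniform SETH no other structure in a utility can lower the exponent.

The lower bound also applies to multi-class and regression models that contain the two-class game as a special case. Their optimal exponents remain open, as does the optimal joint dependence on $n$ and the degree for small fixed $k$.

## Appendix A. Proofs

We use four classical facts of Bernstein and Jackson [5, 6]. Let $\mathcal E_D(f)$ be the least uniform error of a degree-$D$ polynomial approximation to $f$ on $[-1,1]$.

- **(F1)** If $\deg p\le D$ and $|p|\le1$ on $[-1,1]$, then $|p'(x)|\le D/\sqrt{1-x^2}$ on $(-1,1)$. For complex $\zeta$, we also have $|p(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^D\le\exp(D|\zeta|)$. A trigonometric polynomial $T$ of degree $q$ satisfies $\sup|T'|\le q\sup|T|$.
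- **(F2)** If $f$ is analytic and $|f|\le1$ inside the ellipse with foci $\pm1$ and semi-axis sum $\rho>1$, then $\mathcal E_D(f)\le2\rho^{-D}/(\rho-1)$.
- **(F3)** If $f\in C^r$ and $D\ge2r$, then $\mathcal E_D(f)\le(\pi/D)^r\sup|f^{(r)}|$.
- **(F4)** If $\mathcal E_D(f)$ decays faster than every power of $D$, then $f$ is infinitely differentiable on $(-1,1)$.

### A.1 The algorithm

**Proof of Lemma 2.** The denominator of $\lambda_j$ has modulus at least $r!(r-1)!$. Its numerator is largest in modulus when the omitted node is the one nearest to $u$. Pairing the nodes $i$ and $1-i$ bounds the numerator by
$$\prod_{i=2}^r(i-\tfrac12)^2=r!(r-1)!\prod_{i=2}^r\Big(1+\frac1{4i(i-1)}\Big)\le2\,r!(r-1)! .$$
Hence $\sum_j|\lambda_j(u)|\le4r$.

Let $p$ have degree at most $D$ and approximate $\varphi$ within $\varepsilon$ on $[2t_0/3,4t_0/3]$. By (F1), $|p|\le6$ on the complex disc $|t/t_0-1|\le1/(3D)$. Cauchy's estimate for $p'$ gives the last claim of the lemma.

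For complex $|u|\le5r$, the point $t(u)$ lies in this disc. So on $[-r,r]$ the $2r$-th derivative of $p(t(u))$ is at most $6(2r)!(4r)^{-2r}$ in modulus. The interpolation error for $p(t(u))$ on $[0,1]$ is therefore at most $6\cdot4^{-2r}\le\varepsilon$. Replacing $p$ by $\varphi$ adds at most $(1+4r)\varepsilon$. ∎

**Proof of Lemma 3.** Only sets with both classes need an argument. For these, $A/B\in[2^{-2b},2^{2b}]$.

Apply Lemma 2 to the numerator, with $\delta=k/M\le\Delta$ and $u=F/k$, and then to the denominator. This expresses $\varphi(A/B)$ through the numbers $\varphi(2^{a-a'}x/y)$, with coefficients $\mathbf u[x]\,\mathbf u'[y]$. Two more applications, in $\ln x$ and in $\ln y$, give (1).

The arguments stay within a factor $2$ of $A/B$, so the lemma applies throughout. Each application multiplies the total modulus of the coefficients by at most $4r$. The total error, including rounding, is $O(r^4\varepsilon)\le2^{-b-2}$. ∎

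**Proof of Lemma 4.** Include each point in $S$ independently with probability $p$. The value of $i$ is the mean over $p$ of $\mathbb E[\tilde v(S)\mid i\in S]-\mathbb E[\tilde v(S)\mid i\notin S]$. The neighbor set of $S$ is $T$ exactly when $S\cap[\ell(T)]=T$. Hence the coefficient of $\tilde v(T)$ is

- $\pi_{\ell(T)}(|T|-1)$ if $i\in T$;
- $-\pi_{\ell(T)}(|T|)$ if $i\notin T$ and $i\le\ell(T)$;
- zero if $i>\ell(T)$.

These are the coefficients in the stated formula. ∎

**Proof of Theorem 5.** Round the coefficients $\pi_\ell(s)$ within $2^{-b-3}(n+1)^{-k}$. There are at most $(n+1)^k$ neighbor sets, so this changes each value by at most $2^{-b-2}$. Replacing $v$ by $\tilde v$ changes it by at most $2^{-b-1}$. All further arithmetic is exact.

The forward pass has $n\cdot\mathrm{poly}(k,b)$ steps on vectors of length $D\cdot\mathrm{poly}(k,b)$. Each step is a sparse linear map, a Toeplitz map, a multiplication by some $t_\ell$, or an inner product. The backward pass uses steps of the same kinds, since the transpose of a Toeplitz matrix is Toeplitz. A Toeplitz product is a convolution, which fast integer multiplication performs exactly in near-linear time.

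It remains to bound the lengths of the numbers. Each number in either pass is a sum, over subsets of at most $k$ points and over table indices, of products of the following: moments of order less than $2r$, binomial and Lagrange coefficients, at most three matrix entries, and a rounded $\pi_\ell(s)$. The remainders $f_i$ are multiples of $2^{-b}$. So these numbers have a common denominator and numerators of $\mathrm{poly}(k,b,\log D)$ bits. ∎

### A.2 The reduction

**Proof of Lemma 6.** We may assume that the clauses are nonempty and distinct. Split the variables into $\lceil m/\kappa\rceil$ blocks of size at most $\kappa=\lceil2\log_2m\rceil$. Give the blocks distinct primes in $(2^\kappa,2^{\kappa+1})$, which exist for large $m$. Their product $N$ has the stated size.

For a block of $d$ variables, the residues $0,\dots,2^d-1$ encode its assignments, and the other residues are invalid. Draw independent uniform numbers $\rho_1,\dots,\rho_m\in\{1,\dots,2m\}$. List the following classes:

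- every invalid residue of every block, $\sigma_0+1$ times;
- for each clause, every residue that encodes a falsifying assignment, modulo the product of the primes of the blocks it meets, $\sigma_0+1$ times;
- for each variable $i$, every valid residue of its block that sets it to true, $\rho_i$ times.

Every modulus is at most $(4m^2)^K$, so the moduli sum to $m^{O(K)}$. By the Chinese remainder theorem, assignments correspond bijectively to the residues modulo $N$ that are valid in every block. A satisfying assignment $x$ has $\sigma=\sum_i\rho_ix_i\le\sigma_0$, and every other residue has $\sigma>\sigma_0$.

The isolation lemma [14] states that, under such random weights, any nonempty family of subsets of $[m]$ has a unique lightest member with probability at least $1/2$. Apply it to the satisfying assignments. ∎

**Proof of Lemma 7.** Choose $s$ such that $f(x)=\varphi(sx)$ has no approximation of degree $20\Omega$ within $2^{-b}$ on $[1,2]$. Put
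$$H(x,y)=f(x/y)\chi(x)\chi(y),\qquad \delta=2^{-3b}\Omega^{-7}=2^{-O(P)}.$$
Note that $|\hat H|\le9$.

*A large coefficient exists.* Suppose that $|\hat H|<\delta$ outside $[-\Omega,\Omega]^2$. Let $\kappa=2^{-b}/(2800\Omega^3)$. Let $H_\kappa$ be the convolution of $H$, in each variable, with the triangular density on $[-\kappa,\kappa]$. The corresponding Fourier multiplier lies in $[0,1]$ and has integral $\kappa^{-2}$.

Let $E(x)$ be the part of the inversion integral for $H_\kappa(x,1)$ that comes from $[-\Omega,\Omega]^2$. It is real, and
$$|H_\kappa(x,1)-E(x)|\le\delta\kappa^{-2},\qquad|E^{(j)}|\le36\,\Omega^2(2\pi\Omega)^j .$$
Since $f$ is non-decreasing, $H_\kappa(x-3\kappa,1)\le f(x)\le H_\kappa(x+3\kappa,1)$ on $[1,2]$. On this interval, therefore,
$$|f-E|\le\delta\kappa^{-2}+700\kappa\Omega^3\le2^{-b-1}.$$
The Taylor polynomial of $E$ at $3/2$ of degree $20\Omega-1$ has error at most
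$$36\,\Omega^2\,\frac{(\pi\Omega)^{20\Omega}}{(20\Omega)!}\le36\,\Omega^22^{-20\Omega}\le2^{-b-1}.$$
This contradicts the choice of $s$. So $|\hat H(\zeta_1,\zeta_2)|\ge\delta$ at some point with $\max_i|\zeta_i|\ge\Omega$. As $H$ is real, $|I|\ge\delta$.

*Neither frequency is too large.* In each variable, $H$ has total variation at most $3$. Hence $|\hat H|\le2/|\zeta_i|$, and so $|\zeta_i|\le2/\delta$.

*Neither frequency is too small.* Substituting $x=ty$ gives
$$I=\int_{1/6}^6f(t)\int y\,\chi(ty)\chi(y)\,e\big(y(\zeta_1t+\zeta_2)\big)\,dy\,dt .$$
If $\min_i|\zeta_i|<\Omega/12$, then $|\zeta_1t+\zeta_2|\ge\Omega/12$ throughout. By (2), the $R$-th derivative of $y\chi(ty)\chi(y)$ is at most $3(56J+1)^R$ in modulus. Integrating by parts $R$ times gives $|I|\le54(120J/\Omega)^R\le2^{-R}<\delta$, a contradiction. ∎

**Proof of Lemma 8.** For $q\ge2$, let
$$T_q(x)=\cos\pi qx-\frac{\cos\pi x\,\sin\pi qx}{2q\sin\pi x}.$$
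This is a homogeneous polynomial of degree $q$ in $\cos\pi x$ and $\sin\pi x$, and $|T_q|\le3/2$. Its value at $j/q$ is $(-1)^j/2$ if $q\mid j$, and $(-1)^j$ otherwise.

The signs alternate, so $T_q$ has a root $x_i$ in each interval $((i-1)/q,i/q)$ for $1\le i\le q$. Consequently
$$T_q(x)=C_q\prod_{i=1}^q\sin\pi(x-x_i)$$
for a constant $C_q\ne0$. The roots and $C_q$ can be computed in polynomial time. By (F1), $|T_q'|\le5q$, so every root is at least $1/(10q)$ from every multiple of $1/q$. At those multiples, every sine factor therefore has modulus at least $1/(5q)$.

For each listed class $c\bmod q$, with $0\le c<q$, put into $\mathcal W$ the $q$ weights
$$w=\frac1q+\frac{\vartheta_i}Z,\qquad\vartheta_i=\frac52-\frac cq-x_i .$$
Call
$$|\cos\pi(j/q+\vartheta_i)|=\big|\sin\pi\big((j-c)/q-x_i\big)\big|\ge\frac1{5P}$$
the *ideal factor* of $w$ at $j$. The ideal factors of one class multiply to $1/(2|C_q|)$ if $j\equiv c\pmod q$, and to $1/|C_q|$ otherwise. Let $\Gamma$ be the product of $1/|C_q|$ over the list. Then all ideal factors multiply to $\Gamma2^{-\sigma(j)}$, which proves the first claim.

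For $j$ and $\xi$ as in the lemma, $\xi w$ differs from $j/q+\vartheta_i$ by at most $6P^{-3}$. Each of the at most $P$ factors is thus within relative error $100P^{-2}$ of its ideal factor. This proves the remaining claims. ∎

**Proof of Lemma 9.** We have $|\hat\nu_{L,z}|=(G\,G_z)^R\,C$, where
$$G(\xi)=\prod_{w\in\mathcal W}|\cos\pi\xi w|,\qquad G_z(\xi)=|\cos\pi h(\xi-z)|^{P^{12}}\Big|\frac{\sin\pi h\xi}{\pi h\xi}\Big|^{P^2},\qquad C(\xi)=\Big|\frac{\sin\pi L\xi}{L\sin\pi\xi}\Big|^{P^4}.$$
All three functions are at most $1$. Recall that $\gamma\ge(5P)^{-P}$ and $hz\le2P^{-2}$.

*Case 1: $|\xi-z|\ge N/4$.* We claim that $G_z(\xi)\le\exp(-P^2/4)\min\{1,|h\xi|^{-1}\}$. If $|h(\xi-z)|\le1/2$, this follows from $\cos\pi t\le\exp(-\pi^2t^2/2)$ and $hN=P^{-5}$. Otherwise $|h\xi|\ge0.49$, and it follows from $|\sin(\pi h\xi)/(\pi h\xi)|\le1/(\pi|h\xi|)\le0.65$. So $|\hat\nu_{L,z}(\xi)|\le(\gamma/2)^R\omega(\xi)$.

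In the other two cases $|\xi-z|<N/4$, and so $\omega(\xi)=1$.

*Case 2: $\xi$ is at least $1/(2L)$ from every integer.* Then $C(\xi)\le(2/3)^{P^4}\le(\gamma/2)^R$.

*Case 3: $|\xi-j|<1/(2L)$ for an integer $j$.* Lemma 8 gives $G(\xi)\le1.01\,\Gamma2^{-\sigma(j)}\le1.01\gamma$. Suppose that the list is isolated, $z=z_*$ and $j\ne\xi_*$. Then $0<|j-\xi_*|<N$, so $\sigma(j)>\min\sigma$ and $G(\xi)\le0.51\gamma$.

Finally, $|h(\xi_*-z_*)|\le P^{-7}$ and $h\xi_*\le2P^{-2}$ give $G_{z_*}(\xi_*)\ge0.99$. Also $G(\xi_*)\ge0.99\gamma$ and $C(\xi_*)=1$. This proves the lower bound at $\xi_*$. ∎

**Proof of Lemma 10.** Write $\nu=\nu_{L,z_*}$, and put
$$V(u)=\frac{\hat\nu(\xi_*+u)}{\hat\nu(\xi_*)},\qquad\rho=\frac1{P^{16}L}.$$

*Bounds on $V$.* The function $\hat\nu$ is a product of at most $2P^{14}$ factors. Each is the transform of a measure of total variation one, and each has modulus at least $1/(6P)$ at $\xi_*$. The measures behind the factor $C$ are supported in $[0,L]$, and the others in $[0,1]$. When its argument moves from $\xi_*$ by a complex $u$, a factor with support in $[0,d]$ changes by at most $\exp(2\pi d|u|)-1$. Together with $C\le1$ on the real line and Lemma 9, this gives
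$$\begin{aligned}
|V(u)-1|&\le1/2&&\text{for complex }|u|\le\rho,\\
|V(u)|&\le2&&\text{for real }|u|\le1/(2L),\\
|V(u)|&\le2^{-R/2}\,\omega(\xi_*+u)&&\text{for real }|u|\ge1/(2L).
\end{aligned}\tag{4}$$

*Inverting $V$.* Let $T$ be the Taylor polynomial of $1/V$ at $0$ of degree $R-1$. Its $j$-th coefficient is at most $2\rho^{-j}$ in modulus. So $|T|\le4$ and $|VT-1|\le6\cdot2^{-R}$ for $|u|\le\rho/2$. For $|u|\ge\rho/2$, we have $|T(u)|\le4(2|u|/\rho)^R$.

Put $a(x)=\chi(x/\Lambda)$ and $\psi=T\big(\frac1{2\pi\mathrm i}\frac d{dx}\big)a$. Then $\psi$ is twice continuously differentiable, its support lies in $[\Lambda/2,3\Lambda]$, and $\hat\psi=T\hat a$. By (2),
$$|\hat a(u)|\le3\Lambda\min\{1,(\rho/(4|u|))^{R+2}\}.$$
Therefore
$$|\hat a(u)|,\ |\hat\psi(u)|\le\Lambda\,2^{-R}(\rho/u)^2\qquad\text{for }|u|\ge\rho/2. \tag{5}$$
In particular, $|\psi|\le\|\hat\psi\|_1=O(\Lambda)$. Set $p_j=L\psi(jL)/\hat\nu(\xi_*)$. These numbers vanish outside $1\le j\le12P^{19}$, and Lemma 9 gives the stated bound on $\sum_j|p_j|$.

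*The error.* Since $\xi_*$ is an integer, the Fourier transform of the difference in the lemma, at $\xi_*+u$, is $V(u)S(u)-\hat a(u)$. Here, by Poisson summation,
$$S(u)=L\sum_j\psi(jL)\,e(-jLu)=\sum_{j\in\mathbb Z}\hat\psi(u+j/L).$$

For $|u|\le1/(2L)$, (5) gives $S(u)=T(u)\hat a(u)+O(\Lambda2^{-R})$. It follows that $|VS-\hat a|=O(\Lambda2^{-R})$ there: use the bound on $VT-1$ when $|u|\le\rho/2$, and (4) and (5) otherwise.

For $|u|>1/(2L)$, use $|S|\le2^{O(P)}$, the last line of (4), and (5). Since $\int\omega=4/h$, we obtain $\|VS-\hat a\|_1\le2^{O(P)-R/2}$.

By Fourier inversion, this bounds the difference pointwise. Its support has length $2^{O(P)}$, which finishes the proof. ∎

**Proof of Lemma 11.** *From the expectation to a dataset.* A variable uniform on $\{0,\dots,L-1\}$ is a sum of fair bits with weights $1,2,\dots,L/2$. A variable uniform on $[0,h]$ is a sum of fair bits with weights $h/2,h/4,\dots$, which we truncate after $P^5$ terms.

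For each bit of $X$, create a correct-class point with $\theta$ times the weight of the bit. For each bit of $Y$, create a wrong-class point with the weight of the bit. Call this set of points $\mathcal I$. Create also a correct-class point $o$ of weight $\theta x_0$ and a wrong-class point $o'$ of weight $y_0$. Round all weights to positive multiples of $2^{-P^5}$. Multiplying them by $2^{P^5}$ makes them integers and does not change the game.

Under the natural coupling, truncation and rounding move $x_0+X$ and $y_0+Y$ by at most $\kappa=2^{O(P)-P^5}$. By monotonicity, the perturbed expectation lies between the expectations for $(X-\kappa,Y+\kappa)$ and $(X+\kappa,Y-\kappa)$. Each of $X$ and $Y$ has an independent summand uniform on $[0,h]$. A shift by $\kappa$ therefore changes its law by at most $\kappa/h$ in total variation.

Up to an error of $2\kappa/h$, we thus need $\mathbb E\,v(S\cup\{o,o'\})$ for a uniformly random $S\subseteq\mathcal I$, in the game where all points vote.

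*Banzhaf values.* For a dataset $\mathcal J$, let $\bar v(\mathcal J)$ be the mean utility of its subsets when all points vote. The required expectation equals
$$4\bar v(\mathcal I\cup\{o,o'\})-2\bar v(\mathcal I\cup\{o\})-2\bar v(\mathcal I\cup\{o'\})+\bar v(\mathcal I).$$
Sort $\mathcal J$ by non-increasing weight. Appending a point to a prefix increases $\bar v$ by half of that point's Banzhaf value in the longer prefix. So $\bar v(\mathcal J)$ follows from $|\mathcal J|$ Banzhaf values, each of a farthest point with $k=n$.

*Shapley values.* Let $d_s$ be the mean marginal contribution of the farthest point to the sets of size $s$, when all points vote. With $k$ neighbors, this point contributes nothing to sets of size at least $k$, and its other contributions are unchanged. Its Shapley value is then $\frac1n\sum_{s<k}d_s$. Querying $k=1,\dots,n$ gives every $d_s$, and hence the Banzhaf value $2^{1-n}\sum_s\binom{n-1}sd_s$. Errors grow by a factor of at most $2n$.

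All datasets have $O(P^9)$ points, and precision $O(P^5)$ suffices. ∎

### A.3 The characterization and its consequences

**Proof of Theorem 1.** Suppose that statement 2 holds. Apply Theorem 5, giving $D$ and the required values of $g$ as advice. Using statement 2 with $\eta/2$ absorbs the factor $\mathrm{poly}(\log D)$. This proves statement 1.

Now suppose that statement 1 holds and statement 2 fails for some $\eta>0$. For each $j\ge1$ there are then $g_j\in\mathcal G$ and $b_j$ with
$$D_{g_j}(b_j)>T_j:=\tau(g_j)^{1+\eta}(2b_j)^j .$$
Thus $T_j\to\infty$ and $b_j=T_j^{o(1)}$. Put $c=(1+\eta/2)/(1+\eta)<1$ and $m_j=\lfloor\sqrt c\,\log_2T_j\rfloor$.

Fix any $K$. For large $j$, Theorem 12 applies to $(g_j,b_j,m_j)$. Answer its queries with the algorithm of statement 1 for $\eta/2$, taking medians of repeated runs if that algorithm is randomized. This decides $K$-SAT on $m_j$ variables, with advice, in time
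$$\tau(g_j)^{1+\eta/2}\,\mathrm{poly}(m_j,b_j)\le T_j^{\,c+o(1)}=2^{(\sqrt c+o(1))m_j}.$$
The constant $\sqrt c<1$ does not depend on $K$, which contradicts the hypothesis. ∎

**Proof of Corollary 13.** Here $\varphi(t)=1/(1+t^{-\beta})$ is analytic and bounded by $1$ on the sector $|\arg t|<\pi/(2\beta)$. For every $s>0$, this sector contains the ellipse of (F2) for $[s,2s]$ with $\rho=1+1/\beta$. So $D_{g_\beta}(b)=O(\beta(b+\log\beta))$, and Theorem 5 gives the upper bound.

The function $\varphi$ rises by at least $1/18$ between $1$ and $1+1/(4\beta)$. The derivative bound in (F1), on $[2/3,4/3]$, shows that $D_{g_\beta}(7)$ is at least a constant times $\beta$. Theorem 1 with $\tau(g_\beta)=\beta^{1-\eta}$, where we may assume $\eta<1$, gives the lower bound. ∎

**Proof of Corollary 14.** Let $\varphi$ be the distribution function of $1+\alpha\sum_{j\ge1}U_j/(2j^2)$, where the $U_j$ are independent and uniform on $[-1,1]$. It vanishes for $t\le1-\alpha$ and equals $1$ for $t\ge1+\alpha$, so the corresponding utility has margin $\alpha$.

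Differentiating the first $b$ uniform densities once each gives $|\varphi^{(b)}|\le(2b^2/\alpha)^b$. On $[s,2s]$ with $s>2$, the function $\varphi$ is constant. On the other intervals, (F3) with $r=b$ gives $D_g(b)=O(b^2/\alpha)$. Theorem 5 now gives the upper bound.

For any utility of margin $\alpha$, the function $\varphi$ rises from $0$ to $1$ on a subinterval of $[3/4,5/4]$ of length $O(\alpha)$. By (F1), $D_g(2)$ is at least a constant times $1/\alpha$. Theorem 1 gives the lower bound as before. ∎

**Proof of Corollary 15.** Apply Theorem 1 with $\mathcal G=\{g\}$ and $\tau=1$. If $D_g(b)\le\mathrm{poly}(b)$, then on each interval $[s,2s]$ the degree-$D$ error is at most $2^{-D^c}$, for some $c>0$ and all large $D$. Infinite differentiability follows from (F4). For fixed $\alpha$, the utility constructed for Corollary 14 has $D_g(b)=O(b^2)$. It is not analytic, because it is constant on an interval without being constant. ∎
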